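# Finite Rotation: Radial–Directional Decoupling Makes Every Tangent Conditioner Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioner is chosen for speed, but it also affects whether a network's weights settle in a direction and which direction they select. We prove that radial–directional decoupling, the design behind the RODE optimizer, guarantees convergence and fixes the selection criterion. Suppose that, in continuous time, the Frobenius norm follows its own gradient and the direction follows any uniformly aligned conditioning of the tangent gradient. Then the direction travels a finite distance on every loss definable in an o-minimal structure. The conditioner may be nonlinear, history-dependent or adversarial, and the weights may diverge. The bound is independent of the initialization, the data values and both learning rates. The recently proved o-minimal gradient conjecture is the case of no conditioner. For homogeneous classifiers, with one learned radius per layer, every such conditioner leads to a KKT point of the Frobenius max-margin problem. On an explicit task with $n\times n$ weights, decoupled flows learn from a constant number of samples, while exact Muon stays near chance with up to $n^2/4$. Additive Muon with the standard Newton–Schulz polynomial can rotate forever.

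## 1 Introduction

Matrix-aware optimizers such as Muon [11] reshape the gradient before applying it. On separable data the weights then grow without bound, so the outcome of training is described by the second factor in

$$W=\rho U,\qquad \rho=\|W\|_F,\qquad \|U\|_F=1. \tag{1}$$

Two questions arise: does $U$ converge, and to what? For gradient flow it converges [6, 10], and for homogeneous classifiers the limit is a stationary point of the Frobenius margin [15]. For a conditioned method, the relevant margin changes with the conditioner, and convergence of $U$ is usually assumed or avoided by passing to subsequences [8, 19].

Xu et al. [23] proposed RODE, which updates $\rho$ by a scalar gradient rule and confines Newton–Schulz conditioning to the tangent space. Their analysis assumes a bounded radius and bounds time-averaged gradients. It does not identify a property that decoupling has and additive updates lack. Their experiments suggest there is one: on ImageNet, RODE reaches 69.74% accuracy and SGD 70.25%, while both Muon variants stay below 65%.

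We identify such a property. Once the radius is decoupled, any aligned conditioner can be used on the direction without losing convergence or the Frobenius margin criterion.

Our contributions are:

- **Finite rotation.** On every definable loss, the direction of a decoupled flow has length at most $\kappa C$. Here $\kappa$ is the conditioner's alignment ratio, and $C$ is uniform over initializations, data values, learning rates and conditioners (Theorem 1).
- **One implicit bias for all conditioners.** The bound extends to layerwise homogeneous networks with one learned radius per layer (Theorem 2). In classification, the limit is always a KKT point of the Frobenius max-margin problem (Theorem 3).
- **A statistical separation.** On an explicit task, decoupled flows need $O(1)$ samples. The limits of exact Muon, and its equilibria under weight decay or renormalization, need more than $n^2/4$ (Proposition 4).
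- **Necessity of the components.** Convergence fails without decoupling, and it fails under unrestricted separate schedules. We also show that the alignment assumption of [23] can fail, whereas a simpler engine always satisfies the condition we need (Proposition 5).

## 2 Related Work

**Radius–direction optimizers.** Hyperball renormalizes the weight after an additive step [20]. Magnitude–Direction Decoupling learns gains separately from a fixed-norm factor [9]. RODE conditions the tangent gradient and learns a scalar radius [23]. Yang and Lai [24] show that conditioning the full gradient and then projecting can stall. They prove stationarity rates for methods that project first, including the projected polar direction used below.

**Implicit bias.** Lyu and Li [15] proved that limit directions of gradient flow on homogeneous networks are KKT points, and our Theorem 3 uses their smoothed margin. Ji and Telgarsky [10] proved directional convergence in that setting. Nacson et al. [17] related norm-constrained solutions to margin maximization. Steepest descent favors the margin of its own norm, which for Muon is the spectral norm [8, 19]. Wu et al. [22] study when Muon loses that bias.

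**The gradient conjecture.** Bounded gradient trajectories of definable functions have finite length [12]. For bounded trajectories, an angle condition can replace the gradient equation [1]. Convergence of $W/\|W\|_F$ is more delicate, and an angle condition does not suffice (Proposition 5a).

Thom's conjecture on such limits was proved for analytic functions in [13] and for polynomially bounded structures in [14]. Do, Jentzen and Kuckuck [6] proved it for $C^1$ potentials in every o-minimal structure, including at infinity. This is the closest earlier result. Non-oscillation of gradient trajectories has since been established as well [18].

Those theorems concern solutions of the gradient equation. Ours concerns all solutions of a differential inequality, and these can oscillate (Appendix C.3). We borrow the idea of a control function of radius and loss from [13], and comparison with definable extremal curves from the talweg method [3, 12]. The additional ingredients are a covariance inequality, the Mazur–Orlicz theorem [16], and Green's formula.

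## 3 Method

We describe one block $W$, which may be a matrix or the whole parameter vector. Appendix B treats several blocks.

### 3.1 Losses and gradient decomposition

"Definable" refers to a fixed o-minimal structure on the real field [7]. One such structure contains the polynomials and the exponential [21]. It therefore contains the empirical losses of networks built from linear maps, ReLU, softmax attention, normalization and skip connections.

Let $f$ be locally Lipschitz and definable, and let $G\in\partial f(W)$ be a Clarke subgradient. Write

$$\mathcal P(X)=X-\langle X,U\rangle U,\qquad p=\langle G,U\rangle,\qquad g=\rho\,\mathcal P(G),\qquad q=\|g\|_F .$$

Thus $p$ and $g$ are the gradients with respect to $\rho$ and $U$. Trajectories are locally absolutely continuous with $\rho>0$. The conditions below hold almost everywhere, for a measurable choice of $G$.

### 3.2 Radial law

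The radius obeys

$$\dot\rho=-R(\rho,f,p), \tag{2}$$

where $R$ is definable, nondecreasing in $p$, and zero at $p=0$. RODE uses $R=\eta_\rho p$. A fixed radius corresponds to $R=0$.

### 3.3 Directional law

Let $\psi(\rho,f,q)\ge0$ be definable, nondecreasing in $q$, and zero at $q=0$. We require only

$$-\langle g,\dot U\rangle\ge q\,\psi(\rho,f,q), \tag{3}$$

$$\|\dot U\|_F\le\kappa\,\psi(\rho,f,q). \tag{4}$$

A trajectory satisfying (2)–(4) is a **decoupled flow**. The rule that selects $\dot U$ need not be continuous, definable or memoryless.

### 3.4 Conditioners covered

**Linear conditioners.** Let $\dot U=-\eta_{\rm dir}A_tg$, where $A_t$ is any operator on the tangent space with $\langle v,A_tv\rangle\ge\|v\|_F^2$ and $\|A_t\|\le\kappa$. Then $\psi=\eta_{\rm dir}q$. This includes Adam- and Shampoo-type preconditioners with clipped spectra, followed by tangent projection. Ordinary gradient flow has $R=p$, $\psi=q/\rho^2$ and $\kappa=1$.

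**Normalized conditioners.** For $\epsilon\ge0$ and $q>0$, let

$$\dot U=-\eta_{\rm dir}\frac{q}{q+\epsilon}\,Q_t,\qquad \langle g,Q_t\rangle\ge a_0q,\qquad \|Q_t\|_F\le a_1, \tag{5}$$

with $Q_t$ tangent and $a_0>0$. Set $\dot U=0$ when $q=0$. Then $\psi=\eta_{\rm dir}a_0q/(q+\epsilon)$ and $\kappa=a_1/a_0$. There are three natural choices of $Q_t$.

1. The projected polar factor $\mathcal P(\mathrm{Polar}(g))$ has $a_0=1$ and $a_1=\sqrt n$, where $n$ is the smaller matrix dimension.
2. Let $\pi(x)=3.4445x-4.7750x^3+2.0315x^5$, and let $\varphi$ be any iterate of $\pi$, acting on singular values. Since $\pi(x)/x$ has no real zero, $a_0x\le\varphi(x)\le a_1x$ on $[0,1]$ for some positive constants. Hence $Q_t=\mathcal P(\varphi(g/q))$ satisfies (5).
3. RODE projects after every Newton–Schulz step. Its output satisfies (5) under Assumption 5 of [23], applied to $g$.

With the third choice and $\epsilon=0$, (5) is the formal small-step limit of RODE at fixed momentum.

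## 4 Theory

Appendix A proves that there is a constant $C$ such that every decoupled flow satisfies

$$\int\psi\,dt\le C,\qquad\qquad \int\|\dot U\|_F\,dt\le\kappa C \tag{6}$$

(Theorem 1). In particular, $U$ converges. We assume no smoothness, homogeneity, separability or boundedness of the iterates.

One constant serves a whole definable family of losses and laws. Fix the architecture, the loss function and the number of examples, and use $R=\eta_\rho p$ with the rules of Section 3.4. Then $C$ is independent of the data values, the initialization, $\eta_\rho$, $\eta_{\rm dir}$, $\epsilon$ and the conditioner. A schedule shared by both channels is a change of time. Two schedules whose ratio is bounded above and below can be absorbed into $\kappa$.

The first bound in (6) does not use (4). It therefore covers solutions of the undamped engine ($\epsilon=0$) that slide along $\{q=0\}$, and gives

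$$\bigl|\{t:q(t)>0\}\bigr|\le \frac{C}{a_0\eta_{\rm dir}}. \tag{7}$$

At all other times $G=pU$, so $W$ is stationary for $f+\frac\lambda2\|W\|_F^2$ with $\lambda=-p/\rho$. The undamped flow thus tracks stationary points of ridge-penalized losses exactly, apart from a bounded total time.

The proof projects the trajectory to the plane of radius and loss. Many weights lie over each point of this plane, and the conditioner can steer among them. Monotonicity of the two laws yields a single linear form that dominates $\psi$ on all the resulting planar velocities. Since the loss never increases, the planar curve cannot wind, and Green's formula bounds the integral of that form.

Appendix B extends (6) to layerwise homogeneous networks with one radius per layer (Theorem 2). It then considers margins $m_i$ and the loss $f=\sum_i e^{-m_i}$. Once $f<1$, the layer directions converge to a KKT point of

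$$\max_{U_1,\dots,U_L}\ \min_i m_i(U_1,\dots,U_L)\quad\text{subject to}\quad \|U_l\|_F\le1 \tag{8}$$

(Theorem 3). The conditioner does not appear in (8).

## 5 Separations

### 5.1 Separating decoupling from norm control

Consider a linear classifier on $n\times n$ inputs, with $n$ even. After multiplication by their labels, the examples are

$$A_i=\delta\sqrt n\,e_1e_1^\top+Z_i,\qquad i=1,\dots,N, \tag{9}$$

where $\delta>0$ is fixed and the $Z_i$ have independent standard Gaussian entries. Let $\Phi$ be the Gaussian distribution function. For $N\le n^2/4$, Proposition 4 gives the following bounds with probability tending to one as $n\to\infty$.

| Solution | Test error |
|---|---|
| Limit of a decoupled flow as in Theorem 3 | at most $\Phi\bigl(-\tfrac16\min\{\delta\sqrt n,\delta^2\sqrt N\}\bigr)$ |
| Limit direction of exact Muon flow | at least $\Phi(-\sqrt2\,\delta)$ |
| Equilibrium of exact Muon with any weight decay | at least $\Phi(-\sqrt2\,\delta)$ |
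| Equilibrium of exact Muon renormalized to any radius | at least $\Phi(-\sqrt2\,\delta)$ |

For small $\delta$, the last three errors are close to $1/2$. The first is small once $N$ exceeds a constant independent of $n$. Fixing the Frobenius norm after an additive step therefore does not reproduce the effect of decoupling.

### 5.2 Component necessity

Proposition 5 gives three counterexamples.

- **Decoupling.** The additive flow with five standard Newton–Schulz steps can drive the loss of a homogeneous polynomial classifier to zero while its direction rotates forever. The same polynomial used in (5) always converges.
- **Schedules.** If the two channels may be switched on and off independently, convergence can fail even without a conditioner.
- **Placement of the projection.** Projecting after each Newton–Schulz step can return an ascent direction. Projecting only before and after the iteration cannot.

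## 6 Discussion

**What decoupling contributes.** In an additive method, the conditioner sets both the speed of training and the norm in which the margin is measured. In a decoupled method, the radius sets that norm. The conditioner can still affect which KKT point is reached.

**What the results support.** They establish a qualitative difference between the two designs. They do not show that the Frobenius margin is preferable on every task, or that it explains the accuracies reported in [23].

**Limitations.** All convergence results are for continuous time and exact gradients. We prove nothing about the discrete stochastic algorithm, and momentum is covered only when the resulting direction satisfies (3) and (4). The constant $C$ is not explicit and may grow with the model. We do not settle the case of several unbounded radii in a network without layerwise homogeneity.

## 7 Conclusion

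Separating the radius from the direction bounds the total rotation under every uniformly aligned tangent conditioner. For homogeneous classifiers it also fixes the implicit bias at the Frobenius margin. Additive matrix updates have neither property in general.

## Appendix A. Detailed Finite-Rotation Proof

### A.1 Notation and assumptions

Fix a semialgebraic norm $|\cdot|$ on $\mathbb R^d$, and write $q$ for the dual norm of $g\in\mathbb R^d$.

**Assumption 1 (Definable data).** The set $\mathcal X\subset\mathbb R\times\mathbb R^d$, the function $F:\mathcal X\to\mathbb R$, and the set-valued map $\mathcal D:\mathcal X\rightrightarrows\mathbb R\times\mathbb R^d$ are definable. The coordinate $u$ is bounded over $(\rho,u)\in\mathcal X$.

**Assumption 2 (Chain rule).** Along every locally absolutely continuous curve in $\mathcal X$, the value of $F$ is locally absolutely continuous. For almost every time,

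$$\dot F=p\dot\rho+\langle g,\dot u\rangle\qquad\text{for all }(p,g)\in\mathcal D(\rho,u).$$

**Assumption 3 (Monotone laws).** The functions $R(z,p)$ and $\psi(z,q)\ge0$, where $z\in\mathbb R^2$, are definable. Each is nondecreasing in its last argument and vanishes when that argument is zero.

An *admissible curve* is a locally absolutely continuous curve in $\mathcal X$, with a measurable selection $(p,g)\in\mathcal D$, such that almost everywhere

$$\dot\rho=-R(z,p),\qquad -\langle g,\dot u\rangle\ge q\,\psi(z,q),\qquad z=(\rho,F(\rho,u)). \tag{10}$$

Section 3 is the case $F(\rho,U)=f(\rho U)$. There Assumption 2 follows from the chain rule for Clarke subgradients of definable locally Lipschitz functions [4]. It also holds for the definable conservative fields computed by backpropagation [2].

The data may depend definably on a finite-dimensional parameter, provided the bound on $u$ is uniform. We suppress this parameter. We use three standard facts [7], all valid with parameters.

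- **Choice.** A definable family of nonempty sets has a definable selection.
- **Cell decomposition.** Given finitely many definable sets and functions, there is a finite decomposition into $C^2$ cells, compatible with the sets, on which the functions are $C^2$. In a family, the cells form definable families and their number is bounded.
- **Bounded length.** In a definable family of uniformly bounded maps $u$ from subsets of $\mathbb R$ to $\mathbb R^d$, the integrals $\int|u'|$ are uniformly bounded. Indeed, each coordinate is $C^1$ and monotone between a bounded number of points.

### A.2 Reduction to the radius–loss plane

A *state* over $z=(\rho,\ell)$ is a tuple $\sigma=(u,p,g,w)$ with

$$(\rho,u)\in\mathcal X,\quad F(\rho,u)=\ell,\quad (p,g)\in\mathcal D(\rho,u),\quad w\ge q\,\psi(z,q).$$

Write $q_\sigma,R_\sigma,\psi_\sigma$ for the corresponding values. Define a planar velocity and a linear form by

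$$b_\sigma=(-R_\sigma,\,-pR_\sigma-w),\qquad \theta_\sigma(v)=pv_1-v_2 .$$

Then $\theta_\sigma(b_\sigma)=w$. An admissible curve defines a state $\sigma(t)$ with $w=-\langle g,\dot u\rangle$. The chain rule and $pR\ge0$ give

$$\dot z=b_{\sigma(t)},\qquad \dot\ell\le-q\psi\le0. \tag{11}$$

Set

$$\nu_z(v)=\inf\{M\ge0:\ |\theta_\sigma(v)|\le Mq_\sigma\text{ for all states }\sigma\text{ over }z\}.$$

This is a seminorm in $v$ with values in $[0,\infty]$, and it is definable in $(z,v)$. When finite, the infimum is attained.

**Lemma 1 (Definable arcs are short).** For each definable family of $C^1$ planar arcs $\zeta$, there is $V<\infty$ such that every member satisfies $\int\nu_{\zeta(r)}(\zeta'(r))\,dr\le V$.

*Proof.* For $M>0$, put $h_M(r)=\min\{\nu_{\zeta(r)}(\zeta'(r))/2,\,M\}$. Wherever $h_M>0$, some state over $\zeta(r)$ satisfies $|\theta_\sigma(\zeta')|>h_Mq_\sigma$. Choose it definably in $r$, $M$ and the arc.

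Its component $u(r)$ is $C^1$ outside finitely many points. Since $F(\zeta_1,u)=\zeta_2$, Assumption 2 gives $\theta_\sigma(\zeta')=-\langle g,u'\rangle$ almost everywhere. Therefore

$$h_Mq_\sigma<|\theta_\sigma(\zeta')|\le q_\sigma|u'|.$$

It follows that $q_\sigma>0$ and $h_M<|u'|$. The bounded-length property gives $\int h_M\le V$, uniformly in $M$ and the arc. Let $M\to\infty$. ∎

Let $Z$ be the definable set of points $z$ at which $\nu_z$ is finite on all of $\mathbb R^2$. Apply Lemma 1 to the horizontal and vertical lines. By Fubini's theorem and subadditivity, the complement of $Z$ has measure zero.

### A.3 Covariance inequality

**Lemma 2 (One form for all states).** For each $z\in Z$ there is a linear form $\omega_z$ on $\mathbb R^2$ such that

$$|\omega_z(v)|\le\nu_z(v)\ \text{ for all }v,\qquad \omega_z(b_\sigma)\ge\psi_\sigma\ \text{ for all states over }z. \tag{12}$$

*Proof.* Let $\mathbb E$ be any weighted average over finitely many states above $z$, and put $v=\mathbb Eb_\sigma$. Then

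$$\mathbb E\,\theta_\sigma(v)=\mathbb E[pR]-\mathbb E[p]\,\mathbb E[R]+\mathbb E[w].$$

A real random variable has nonnegative covariance with every nondecreasing function of itself. Apply this to $p$ and then to $q$:

$$\mathbb E[q]\,\nu_z(v)\ \ge\ \mathbb E\,\theta_\sigma(v)\ \ge\ \mathbb E[q\psi]\ \ge\ \mathbb E[q]\,\mathbb E[\psi].$$

If $\mathbb E[q]=0$, then $\mathbb E[\psi]=0$. In all cases, therefore, $\mathbb E[\psi]\le\nu_z(v)$. By homogeneity, every finite combination with $\alpha_i\ge0$ satisfies

$$\sum_i\alpha_i\psi_{\sigma_i}\le\nu_z\Bigl(\sum_i\alpha_ib_{\sigma_i}\Bigr). \tag{13}$$

We finish with the Mazur–Orlicz argument. Take the infimum over all such combinations in

$$P(v)=\inf\Bigl\{\nu_z\Bigl(v+\sum_i\alpha_ib_{\sigma_i}\Bigr)-\sum_i\alpha_i\psi_{\sigma_i}\Bigr\}.$$

By (13), $-\nu_z\le P\le\nu_z$. The function $P$ is sublinear, so the Hahn–Banach theorem gives a linear form $\omega_z\le P$. Symmetry of $\nu_z$ yields the first inequality in (12). The second follows from $P(-b_\sigma)\le-\psi_\sigma$. ∎

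### A.4 Integration over cells

Condition (12) is definable, so we may choose $\omega_z$ definably on $Z$. Take a $C^2$ cell decomposition of the plane that is cylindrical over the $\ell$-axis and compatible with $Z$. Every open cell then lies in $Z$. Refine it so that, on each open cell, $\omega$ is $C^1$ and $d\omega$ has constant sign, possibly zero.

Each cell is of one of three kinds, where $I$ is an open interval:

1. a subset of a line $\{\ell=\text{const}\}$;
2. a graph $\{\rho=a(\ell),\ \ell\in I\}$;
3. a band $\{a_-(\ell)<\rho<a_+(\ell),\ \ell\in I\}$, where the boundaries may be infinite.

**Lemma 3 (Cost of one cell).** For each cell, the integral of $\psi$ over the times when $z(t)$ lies in that cell is bounded independently of the admissible curve.

*Proof. Lines.* Almost everywhere on a level set of $\ell(t)$ we have $\dot\ell=0$. By (11), $q\psi=0$ there, and hence $\psi=0$.

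*Graphs.* Put $\zeta(\ell)=(a(\ell),\ell)$. At almost every time spent on the graph, $\dot z=\zeta'\dot\ell$. Since $q\psi\le w=\theta_\sigma(\dot z)$, we get

$$\psi\le\nu_\zeta(\zeta')\,|\dot\ell|,$$

with the convention $\infty\cdot0=0$. The function $\ell(t)$ is monotone, so a change of variables and Lemma 1 give the bound.

*Bands.* Let $\chi(s)=s/\sqrt{1+s^2}$, with $\chi(\pm\infty)=\pm1$. Let $x$ be the decreasing affine function of $\chi(\ell)$ that maps $I$ onto $(0,1)$, and put

$$y=\frac{\chi(\rho)-\chi(a_-(\ell))}{\chi(a_+(\ell))-\chi(a_-(\ell))}.$$

These definable $C^2$ coordinates make sense whenever $\ell\in I$, and they identify the band with $(0,1)^2$. Along the curve, $x$ is nondecreasing.

Write $\omega=A\,dx+B\,dy$. By (12) and Lemma 1, applied to the coordinate lines, there is $V$ such that

$$\int_0^1|A(x,y)|\,dx\le V\ \text{ for all }y,\qquad \int_0^1|B(x,y)|\,dy\le V\ \text{ for all }x. \tag{14}$$

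Fix $0<\delta<1/2$ and let $S=[\delta,1-\delta]^2$. The function $A_y-B_x$ has constant sign, so Green's formula gives

$$\iint_S|A_y-B_x|=\Bigl|\oint_{\partial S}\omega\Bigr|\le4V .$$

Define $E(x,y)=\int_\delta^yB(x,s)\,ds$ on $S$. Then $|E|\le V$ and $\omega=dE+(A-E_x)\,dx$. Moreover,

$$|A-E_x|\le k(x):=|A(x,\delta)|+\int_\delta^{1-\delta}|A_y-B_x|\,dy,\qquad \int_\delta^{1-\delta}k\le5V .$$

Consequently, $\int\omega\le7V$ along every absolutely continuous curve in $S$ whose $x$-coordinate is nondecreasing.

The times at which $x(t)\in[\delta,1-\delta]$ form an interval. On any compact subinterval, replace $y(t)$ by its nearest point in $[\delta,1-\delta]$. The preceding bound applies to this clipped curve.

At almost every time with $y(t)\notin(\delta,1-\delta)$, the clipped integrand equals $A(x,\delta)\dot x$ or $A(x,1-\delta)\dot x$. By (14), these times contribute at most $2V$ in absolute value. At the remaining times, the integrand is $\omega_z(\dot z)\ge\psi$, by (11) and (12). The integral of $\psi$ over those times is therefore at most $9V$. Exhaust the time interval and let $\delta\to0$. ∎

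### A.5 Synthesis

**Theorem 1 (Finite rotation).** Under Assumptions 1–3, there is $C<\infty$ such that every admissible curve, on any time interval, satisfies $\int\psi\,dt\le C$. If also $|\dot u|\le\kappa\psi$, then $u$ has length at most $\kappa C$ and converges. For a definable family of data, $C$ can be chosen independently of the parameter.

*Proof.* Sum Lemma 3 over the cells. Every choice above is definable in the parameter, and the number of cells is uniformly bounded. Each constant $V$ comes from applying Lemma 1 to a definable family of arcs that includes the parameter. Thus the sum is uniformly bounded. ∎

## Appendix B. Layerwise Radii and the Limiting Margin

### B.1 Additional assumptions

Let $W=(W_1,\dots,W_L)$, with $W_l=\rho_lU_l$. Let $f$ be definable and locally Lipschitz where all blocks are nonzero. For $G\in\partial f(W)$, define $\mathcal P_l,p_l,g_l,q_l$ in each block as in Section 3.1. A *layerwise flow* satisfies

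$$\dot\rho_l=-\eta_lp_l,\qquad -\langle g_l,\dot U_l\rangle\ge q_l\psi(q_l),\qquad \|\dot U_l\|_F\le\kappa\psi(q_l), \tag{15}$$

with $\eta_l>0$. The law $\psi$ is as in Section 3.3 and is shared by the layers. It may depend definably on the radii and the loss. Put $q=\max_lq_l$.

**Assumption 4 (Layerwise homogeneity).** There are $d_l\ge0$, not all zero, such that $f(c_1W_1,\dots,c_LW_L)$ depends on $c_1,\dots,c_L>0$ only through $\prod_lc_l^{d_l}$.

Bias-free feedforward and convolutional ReLU networks satisfy this with $d_l=1$, for any loss on their outputs. Scale-invariant layers have $d_l=0$.

### B.2 Finite rotation of every layer

**Theorem 2 (Layerwise finite rotation).** Under Assumption 4, every layerwise flow satisfies

$$\int\psi(q)\,dt\le C,\qquad \sum_l\int\|\dot U_l\|_F\,dt\le L\kappa C.$$

The constant is independent of the initialization and of the rates $\eta_l$.

*Proof.* At a point of differentiability, differentiate Assumption 4 along $c_l=e^{sa_l}$, where $\sum_la_ld_l=0$. This gives $\sum_la_l\langle G_l,W_l\rangle=0$. The identity survives limits and convex combinations, so it holds for all Clarke subgradients. Hence $\rho_lp_l=d_l\lambda$ for a scalar $\lambda$.

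Set $\xi(t)=-\int_0^t\lambda$. Then (15) gives

$$\rho_l^2=\rho_l(0)^2+2\eta_ld_l\,\xi. \tag{16}$$

Use (16) to regard each radius as a function of $\xi$, on the interval where all are positive. Put $F(\xi,U)=f(\rho_1(\xi)U_1,\dots,\rho_L(\xi)U_L)$. Assumption 2 holds with

$$p=\sum_l\frac{\eta_ld_lp_l}{\rho_l}=\lambda\sum_l\frac{\eta_ld_l^2}{\rho_l^2},\qquad g=(g_1,\dots,g_L).$$

Thus $\dot\xi=-p\big/\sum_l\eta_ld_l^2\rho_l(\xi)^{-2}$, which is a radial law satisfying Assumption 3.

For the norm $|u|=\sum_l\|u_l\|_F$, the dual norm of $g$ is $q$. By (15), $-\langle g,\dot U\rangle\ge q\psi(q)$ and $|\dot U|\le L\kappa\psi(q)$. Apply Theorem 1, with the initial radii and the rates as parameters. ∎

### B.3 Identification of the limit

**Theorem 3 (Conditioner-independent bias).** Let $f=\sum_{i=1}^Ne^{-m_i}$. Suppose each $m_i$ is locally Lipschitz, definable in a structure containing the exponential, and positively homogeneous of degree $d_l>0$ in $W_l$. Consider a layerwise flow on $[0,\infty)$ with $f(W(0))<1$, along which

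$$\psi(q)\ge c\min\{q,1\}/\|W\|_F^2\quad\text{for some }c>0. \tag{17}$$

Then all radii diverge, $U(t)\to\bar U$, and $\gamma:=\min_im_i(\bar U)>0$. Moreover, there are $h_i\in\partial m_i(\bar U)$ and a probability vector $\alpha$ supported on $\{i:m_i(\bar U)=\gamma\}$ such that

$$\sum_i\alpha_ih_{i,l}=d_l\gamma\,\bar U_l\qquad\text{for every }l. \tag{18}$$

These are the KKT conditions of (8). The proof shows that the radii increase, so (17) holds for the laws $\eta_{\rm dir}q$ and $\eta_{\rm dir}a_0q/(q+\epsilon)$ of Section 3.4.

*Proof.* Theorem 2 gives the limit $\bar U$. Put $\Pi=\prod_l\rho_l^{d_l}$ and $\alpha_i=e^{-m_i(W)}/f$. Clarke's calculus [5] and homogeneity give $h_i\in\partial m_i(U)$ such that

$$\rho_lG_l=-f\Pi H_l,\qquad H_l=\sum_i\alpha_ih_{i,l}.$$

Euler's identity gives $\langle H_l,U_l\rangle=d_l\bar m$, where $\bar m=\sum_i\alpha_im_i(U)$. The loss is nonincreasing, and $\Pi m_i(U)\ge\log(1/f)$ for every $i$. Therefore

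$$\dot\xi=-\lambda=f\Pi\bar m\ge f\log(1/f)>0 .$$

If $\xi$ were bounded, then $W$ would be bounded and $f$ would remain in a compact subset of $(0,1)$. This would bound $\dot\xi$ below by a positive constant, a contradiction. Thus $\xi\to\infty$, and all radii diverge by (16).

The directional terms decrease the loss, so

$$-\dot f\ge-\sum_lp_l\dot\rho_l=-\lambda\,\dot\Pi/\Pi\ge f\log(1/f)\,\dot\Pi/\Pi .$$

Hence $\log(1/f)/\Pi$ is nondecreasing. Call its initial value $\gamma_0>0$. Then $\gamma\ge\gamma_0$, and $f\Pi\le\Pi e^{-\gamma_0\Pi}$ is bounded.

Let $e(t)=\max_l\|\mathcal P_lH_l\|_F$. Both $e$ and $\bar m$ are bounded, so $q=f\Pi e$ is bounded. Equations (16) and (17) now give

$$\psi(q)\ge c'\,e(t)\,\frac{\dot\xi}{1+\xi}$$

for some $c'>0$. The left side is integrable, whereas $\int\dot\xi/(1+\xi)\,dt=\infty$. Therefore $e(t_j)\to0$ along some sequence $t_j\to\infty$.

Pass to a subsequence on which $\alpha$ and the $h_i$ converge. The Clarke subdifferential has a closed graph, so the limits lie in $\partial m_i(\bar U)$. Since $\Pi\to\infty$, the limit of $\alpha_i$ is zero whenever $m_i(\bar U)>\gamma$. The limit of $H_l$ has zero tangent part and radial part $d_l\gamma$. This is (18). ∎

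## Appendix C. Separations and Counterexamples

### C.1 Sample complexity

Let $f(W)=\sum_ie^{-\langle A_i,W\rangle}$ with the data (9), and put $\mu=\delta\sqrt n$. The test error of $W\ne0$ is $\Phi(-\mu W_{11}/\|W\|_F)$.

Call $W\ne0$ *spectrally stationary* if

$$|\langle S,W\rangle|=\|S\|_*\|W\|_{\rm op}\quad\text{for some nonzero }S\in\mathrm{span}\{A_i\}.$$

Consider exact Muon flow, meaning normalized steepest descent in the spectral norm. If it starts with $f<1$, every limit direction is, up to scale, a KKT point of the spectral max-margin problem [8, Theorem 3.1; 19]. It is therefore spectrally stationary. So is every equilibrium of exact Muon with weight decay or renormalization, because there $W$ is parallel to a polar factor of $\nabla f(W)$.

**Proposition 4.** Let $n$ be even and $N\le n^2/4$.

(a) With probability at least $1-Ne^{-\mu^2/8}-e^{-n^2/2}$, the data are separable and the limit in Theorem 3 has test error at most $\Phi(-\frac16\min\{\delta\sqrt n,\delta^2\sqrt N\})$.

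(b) Almost surely, every spectrally stationary matrix has test error at least $\Phi(-\sqrt2\,\delta)$.

*Proof.* (a) With the stated probability, Gaussian concentration gives $(A_i)_{11}\ge\mu/2$ for all $i$ and $\|N^{-1}\sum_iZ_i\|_F\le2n/\sqrt N$. The first event implies separability. By (18), $\gamma\bar U=\sum_i\alpha_i A_i$, so $\bar U_{11}\ge\mu/(2\gamma)$. Also

$$\gamma\le\Bigl\langle N^{-1}\sum_iA_i,\bar U\Bigr\rangle\le3\max\{\mu,n/\sqrt N\}.$$

Combining these inequalities proves (a).

(b) Matrices of rank at most $n/2$ form an algebraic cone of codimension $n^2/4$. By a dimension count, the $A_i$ are almost surely linearly independent and their span meets this cone only at zero. In particular, $\nabla f$ never vanishes, and $\operatorname{rank}S>n/2$.

Spectral stationarity forces $|u_j^\top Wv_j|=\|W\|_{\rm op}$ for every singular pair of $S$ with nonzero singular value. Thus $\|W\|_F^2\ge(n/2)\|W\|_{\rm op}^2$, and $\mu|W_{11}|/\|W\|_F\le\sqrt2\,\delta$. ∎

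### C.2 Failure when a component is removed

**Proposition 5.** Let $\varphi$ be the fifth iterate of $\pi$.

(a) There is a homogeneous polynomial $m$ of degree six on $\mathbb R^{2\times2}$ with the following property. For $f=e^{-m}$, the flow $\dot W=-\varphi(\nabla f/\|\nabla f\|_F)$ has a solution with $f\to0$ whose direction does not converge.

(b) Under Assumptions 1 and 2, alternating between pure radial and pure directional gradient flow can prevent $u$ from converging.

(c) For all sufficiently large $n$, there are unit matrices $U\perp M$ in $\mathbb R^{n\times n}$ such that the iteration $X_0=M$, $X_{j+1}=\mathcal P(\pi(X_j))$ gives $\langle M,X_5\rangle<0$.

*Proof.* (a) Identify a matrix with $(\zeta,\xi)\in\mathbb C^2$ through the real-linear map $x\mapsto\zeta x+\xi\bar x$. The Frobenius product is twice the real inner product on $\mathbb C^2$. The isometry $T_s(\zeta,\xi)=(e^{is}\zeta,e^{5is}\xi)$ is multiplication by rotations on both sides, so it commutes with $\varphi$.

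Let $\Gamma=\operatorname{diag}(12,5)/13$, which corresponds to $(17,7)/26$. Direct evaluation gives $\varphi(12/13)\in(0.71,0.73)$ and $\varphi(5/13)\in(1.05,1.06)$. Thus $\varphi(\Gamma)$ corresponds to a real pair $(a,b)$ with $0.88<a<0.90$ and $-0.18<b<-0.16$. The expression

$$\frac{17a}{1+\beta^2}+\frac{175b}{1+25\beta^2}$$

is negative at $\beta=0$ and positive for large $\beta$. Choose a positive zero $\beta$, and put

$$W_1=(\zeta_1,\xi_1)=\Bigl(\frac a{1+i\beta},\frac b{1+5i\beta}\Bigr),\qquad J=(i\zeta_1,5i\xi_1).$$

Then $W_1+\beta J=\varphi(\Gamma)$, and the choice of $\beta$ says exactly that $\Gamma\perp J$.

The three sextics

$$|\zeta|^6,\qquad |\xi|^6,\qquad \operatorname{Im}\bigl((\zeta/\zeta_1)^5\,\overline{\xi/\xi_1}\bigr)$$

are invariant under $T_s$. Their gradients at $W_1$ are linearly independent, so they span $J^\perp$. Some linear combination $m$ therefore has $\nabla m(W_1)=\Gamma$. Euler's identity gives $6m(W_1)=\langle\Gamma,\varphi(\Gamma)\rangle>0$.

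For $t\ge1$, let $W(t)=t\,T_{\beta\log t}W_1$. Along this curve,

$$-\nabla f/\|\nabla f\|_F=T_{\beta\log t}\Gamma,\qquad \dot W=T_{\beta\log t}\varphi(\Gamma).$$

It thus solves the flow. Its loss tends to zero, and its direction is nonconstant and periodic in $\log t$.

(b) Let $H$ be a nondecreasing semialgebraic $C^2$ function that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. For $\rho\ge1$ and $u=(x,y)\in[0,4]\times[0,1]$, set

$$F=-(1+4\max H')\rho+x/\rho+y^2/2+(1-y)H(\rho x).$$

Then $\partial_\rho F\le-1$. Write $s=\rho x$, and start at $\rho=x=1$. Run radial descent until $s=4$, then directional descent until $s=1$, and repeat. During a directional phase,

$$\dot s=-1-\rho^2(1-y)H'(s),\qquad \dot y=H(s)-y .$$

Every phase ends in finite time. Crossing each of the intervals $[3,4]$ and $[1,2]$ takes exactly one unit of time. Hence $y\ge1-e^{-1}$ when $s=3$, and $y\le e^{-1}$ when $s=1$, in every directional phase.

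(c) Identify $x\in\mathbb R^3$ isometrically with the diagonal matrix whose entries are $x_1$, $x_2$, and $n-2$ copies of $x_3/\sqrt{n-2}$. Take $U=(2,1,2)/3$ and $M=(0,-2,1)/\sqrt5$. As $n\to\infty$, the iteration map converges locally uniformly to

$$x\mapsto\mathcal P\bigl(\pi(x_1),\pi(x_2),3.4445x_3\bigr).$$

The iterates of this limiting map, rounded, are:

| $j$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| 1 | $-0.501$ | $-1.077$ | $1.040$ |
| 2 | $-2.099$ | $-1.143$ | $2.671$ |
| 3 | $-29.40$ | $7.46$ | $25.67$ |
| 4 | $-2.47\cdot10^7$ | $9.93\cdot10^6$ | $1.98\cdot10^7$ |

Because $M\perp U$, the last row gives $\langle M,X_5\rangle=(-2\pi(x_2)+3.4445x_3)/\sqrt5<0$. The strict inequality persists for all sufficiently large $n$. ∎

### C.3 Decoupled flows can oscillate

Take $F(\rho,u)=-\rho+u^2/(2\rho)$ with $\rho\ge1$ and $R=p$. Along the curve $u=(4+\sin\log\rho)/\rho$, we have $g=u/\rho$ and

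$$\dot u=-\Bigl(1-\frac{\cos\log\rho}{4+\sin\log\rho}\Bigr)\Bigl(1+\frac{u^2}{2\rho^2}\Bigr)g .$$

The coefficient of $-g$ lies in $[2/3,18]$. The curve therefore satisfies both conditions of Theorem 1, with $\psi=2q/3$ and $\kappa=27$. Yet it crosses the algebraic curve $\rho u=4$ infinitely often. Finite rotation thus holds for a class of trajectories in which non-oscillation fails.
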